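# Where Nearest-Point Projections Solve Convex Feasibility Problems: Busemann Spaces and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask in which spaces the remotest-set algorithm, run with nearest-point maps, drives the residual to zero for every family of proximinal convex sets with a common point. For a Busemann space $X$, we prove that this happens in $X\times\mathbb R^2$ if and only if $X$ is CAT(0). No compactness, completeness or smoothness is assumed, and failure is always witnessed by a periodic orbit of three compact sets. For a real Banach space $X$, it happens in $X$ itself if and only if $X$ is a Hilbert space or a smooth plane. In every non-Hilbert Banach space of dimension at least three, there are three half-spaces with a common interior point on which the algorithm diverges geometrically from an open half-space of starting points. From the same points, every method that adds nonnegative multiples of nearest-point displacements also fails.

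**Keywords:** Busemann space; CAT(0) space; convex feasibility problem; nearest-point map; remotest-set control

**MSC:** 47H09; 46C15; 53C23; 41A65

## 1. Introduction

A convex feasibility problem asks for a common point of closed convex sets $C_\alpha$, $\alpha\in\mathcal A$. In a Hilbert space with metric $\rho$, the nearest-point map $P_\alpha$ onto $C_\alpha$ satisfies

$$\rho(z,x)^2\ge \rho(z,P_\alpha(x))^2+\rho(x,P_\alpha(x))^2\quad\text{for all } x \text{ and all } z\in C_\alpha. \tag{1}$$

This inequality underlies the cyclic method, the Cimmino method and string-averaging [2,3]. It also underlies the remotest-set method [4–7], which accommodates infinite families.

Zaslavski [1] studies the last method for an arbitrary family in an arbitrary metric space. Set

$$e(x)=\sup\{\rho(x,C_\alpha):\alpha\in\mathcal A\},$$

and let the tolerances $\Delta_k\ge0$ tend to zero. With nearest-point maps, his algorithm reads as follows.

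*Initialization:* take any point $x_0$.

*Iterative step:* select $\alpha(k)$ with $\rho(x_k,C_{\alpha(k)})\ge e(x_k)-\Delta_{k+1}$, and let $x_{k+1}$ be a point of $C_{\alpha(k)}$ nearest to $x_k$.

The results of [1] show that $e(x_k)\to0$, and they allow any retractions $P_\alpha$ satisfying one of three assumptions, (A1)–(A3). Assumption (A1) is (1) with a positive constant in front of the last term. The other two are weaker, and all three imply

$$\rho(z,P_\alpha(x))\le\rho(z,x),\quad z\in C_\alpha. \tag{2}$$

These are assumptions on the maps. They leave open in which *spaces* the algorithm works with the maps supplied by the metric itself.

Inequality (1) holds in CAT(0) spaces [8], where projection methods are well developed [9]. Beyond this class, the usual proofs break down, and in Banach spaces one commonly turns to Bregman projections [10]. The closest earlier results are these.

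- In normed spaces of dimension at least three, nonexpansiveness of all nearest-point maps forces an inner product (Phelps [11]).
- In the same dimensions, so does the requirement that alternating nearest-point maps onto any two subspaces converge to the *nearest* point of their intersection (Stiles [12]; see also Bargetz and Luggin [13]).
- Kell [14] deduced the CAT(0) property of a Busemann space from nonexpansiveness of projections, under hypotheses on its tangent cones. A different criterion for Busemann spaces, the Ptolemy inequality, is due to Foertsch, Lytchak and Schroeder [15].

None of these results says that the algorithm fails to approach feasibility. Indeed, it can succeed when (2) is false (Example 2).

We assume only that $e(x_k)\to0$ and recover the geometry from it. In Section 2 we show that a Busemann space $X$ is CAT(0) exactly when the algorithm always succeeds in $X\times\mathbb R^2$. As a by-product, (2) for nearest-point maps in $X\times\mathbb R$ already forces $X$ to be CAT(0), with no hypothesis on tangent cones. In Section 3 we treat non-Hilbert Banach spaces of dimension at least three. There no auxiliary factor is needed, and changing the order, weights or nonnegative relaxation parameters does not help. In Section 4 we settle the planar case, which completes the classification of Banach spaces.

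## 2. Preliminaries and the First Main Result

All linear spaces are real. Let $(X,\rho)$ be a metric space. For a nonempty set $C\subset X$, put

$$N_C(x)=\{y\in C:\rho(x,y)=\rho(x,C)\}.$$

The set $C$ is *proximinal* if $N_C(x)\neq\emptyset$ for all $x$. Nonempty compact sets are proximinal, and proximinal sets are closed.

A *geodesic* is a map $\gamma:[0,1]\to X$ with $\rho(\gamma(s),\gamma(t))=|s-t|\rho(\gamma(0),\gamma(1))$. We call $X$ a *Busemann space* if any two points are joined by a geodesic and $t\mapsto\rho(\gamma(t),\eta(t))$ is convex for all geodesics $\gamma,\eta$. Then geodesics are determined by their endpoints. Applying the definition to subsegments shows that

$$(\lambda,\mu)\mapsto\rho(\gamma(\lambda),\eta(\mu))\ \text{ is convex on }[0,1]^2. \tag{3}$$

A subset of a Busemann space is *convex* if it contains the geodesic between any two of its points. In normed spaces, convexity has its usual linear meaning.

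A geodesic space is *CAT(0)* if $t\mapsto\rho(z,\sigma(t))^2-t^2$ is convex for every point $z$ and every geodesic $\sigma$ parametrized by arc length.

Products carry the metric $(\rho_1^2+\rho_2^2)^{1/2}$, again denoted by $\rho$. Their geodesics are the pairs of geodesics, and products of CAT(0) spaces are CAT(0) [8].

A *problem* is a family of proximinal convex sets with a common point. An *orbit* is a sequence generated by the algorithm of Section 1. A space has the *feasibility property* (FP) if $e(x_k)\to0$ for every problem and every orbit.

Below, the indices $j\in\{1,2,3\}$ are read modulo 3. Assertion 1 of the next theorem is known (cf. [1,8]); the new content is the converse.

**Theorem 1.** *Let $X$ be a Busemann space.*

1. *If $X$ is CAT(0), then $X\times\mathbb R^m$ has (FP) for each $m\ge0$.*
2. *If $X$ is not CAT(0), then there are compact convex sets $C_1,C_2,C_3\subset X\times\mathbb R^2$ with a common point, and distinct points $p_1,p_2,p_3$, such that*
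$$N_{C_j}(p_{j-1})=\{p_j\},\qquad \rho(p_{j-1},C_j)>\rho(p_{j-1},C_i)\quad(i\ne j).$$
*Thus the algorithm has a nonconstant periodic orbit, even with zero tolerances.*
3. *If $X$ is not CAT(0), then there are three geodesic segments in $X\times\mathbb R$ with a common endpoint on which the cyclic nearest-point method has a nonconstant periodic orbit.*

*In particular, $X\times\mathbb R^2$ has (FP) if and only if $X$ is CAT(0).*

Given $z\in X$, let $\gamma_y$ denote the geodesic from $y$ to $z$. Let $D_z(x,y)$ be the right derivative at $\lambda=0$ of the convex Lipschitz function $\frac12\rho(x,\gamma_y(\lambda))^2$. Then

$$\tfrac12\rho(x,\gamma_y(\lambda))^2\ge\tfrac12\rho(x,y)^2+\lambda D_z(x,y),\quad\lambda\in[0,1]. \tag{4}$$

The proof rests on the following criterion. Its second step varies a geodesic along the segments joining it to $z$, in the spirit of Alexandrov's ruled surfaces [16].

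**Lemma 1.** *Let $X$ be a Busemann space. Assume that for all $z,y_1,y_2,y_3\in X$,*

$$\sum_{j=1}^3D_z(y_{j-1},y_j)\le 6\max_{i,j}\rho(y_i,y_j)^2. \tag{5}$$

*Then $X$ is CAT(0).*

**Proof.** Fix $z$ and write $D=D_z$, $r(x)=\rho(x,z)$ and $q(x)=r(x)^2/2$.

*Step 1.* We show that for each $R>0$, with $L=8(1+R)^2+1/2$,

$$D(x,y)\le q(x)-q(y)+L\rho(x,y)^{4/3}\quad\text{if } r(x)\le R,\ 0<\rho(x,y)<1. \tag{6}$$

Define

$$\Psi(x,y)=\tfrac12\big[\rho(x,y)^2-(r(x)-r(y))^2\big]\ge0,$$

and let $E(x,y)$ be the right derivative of $\Psi(x,\gamma_y(\lambda))$ at $\lambda=0$. Since $r(\gamma_y(\lambda))=(1-\lambda)r(y)$,

$$E(x,y)=D(x,y)+r(y)(r(y)-r(x)). \tag{7}$$

For any three points,

$$\sum_j r(y_j)(r(y_j)-r(y_{j-1}))=\tfrac12\sum_j(r(y_j)-r(y_{j-1}))^2\le\tfrac32\max_{i,j}\rho(y_i,y_j)^2.$$

Hence (5) gives

$$\sum_jE(y_{j-1},y_j)\le8\max_{i,j}\rho(y_i,y_j)^2. \tag{8}$$

Let $x,y$ be as in (6), and set

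$$\delta=\rho(x,y),\qquad \tau=\delta^{2/3},\qquad A=8(\delta+\tau R)^2,\qquad \varphi(\lambda)=\Psi(y,\gamma_x(\lambda)).$$

For $0\le\lambda\le\tau$, we apply (8) to the points $y,\gamma_x(\lambda),x$. Their mutual distances are at most $\delta+\tau R$.

The function $\Psi$ vanishes on pairs of points of $\gamma_x$, so $E(\gamma_x(\lambda),x)=0$. The geodesic from $\gamma_x(\lambda)$ to $z$ is $\mu\mapsto\gamma_x(\lambda+\mu(1-\lambda))$, so $E(y,\gamma_x(\lambda))=(1-\lambda)\varphi'_+(\lambda)$. Therefore

$$(1-\lambda)\varphi_+'(\lambda)\le A-E(x,y),\quad 0\le\lambda\le\tau.$$

If $E(x,y)>A$, then $\varphi'_+\le A-E(x,y)$ on $[0,\tau]$. Since $\varphi$ is Lipschitz and nonnegative, and $\varphi(0)\le\delta^2/2$, we get

$$-\delta^2/2\le\varphi(\tau)-\varphi(0)\le\tau(A-E(x,y)).$$

Thus in all cases

$$E(x,y)\le A+\delta^2/(2\tau)\le L\delta^{4/3}.$$

Now (6) follows from (7) and the inequality $r(y)(r(x)-r(y))\le q(x)-q(y)$.

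*Step 2.* Let $\sigma:[0,l]\to X$ be a geodesic parametrized by arc length, and let $R$ bound $r$ on it. Let $\psi\ge0$ be smooth with compact support in $(0,l)$. For a large integer $n$, put

$$\delta=l/n,\qquad s_i=\sigma(i\delta),\qquad a_i=\psi(i\delta),\qquad q_i=q(s_i),$$

$$h_i(\lambda,\mu)=\rho(\gamma_{s_i}(\lambda),\gamma_{s_{i+1}}(\mu)),\quad 0\le i<n.$$

By (3), the one-sided directional derivative $h_i'(a,b)$ at the origin is a sublinear function of $(a,b)\in[0,\infty)^2$. We have $h_i(0,0)=\delta$ and $h_i(1,1)=0$. Consequently,

$$h_i'(1,1)\le-\delta,\qquad h_i'(0,1)=\frac{D(s_i,s_{i+1})}{\delta},\qquad h_i'(1,0)=\frac{D(s_{i+1},s_i)}{\delta}.$$

Write

$$(a_i,a_{i+1})=\min\{a_i,a_{i+1}\}(1,1)+(a_{i+1}-a_i)^+(0,1)+(a_i-a_{i+1})^+(1,0).$$

Sublinearity and (6) yield

$$h_i'(a_i,a_{i+1})\le-\delta\min\{a_i,a_{i+1}\}-\frac{(a_{i+1}-a_i)(q_{i+1}-q_i)}{\delta}+L\delta^{1/3}|a_{i+1}-a_i|. \tag{9}$$

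Since $a_0=a_n=0$, the triangle inequality gives, for small $\varepsilon>0$,

$$\sum_ih_i(\varepsilon a_i,\varepsilon a_{i+1})\ge\rho(s_0,s_n)=l=\sum_ih_i(0,0).$$

Hence the left-hand sides of (9) have a nonnegative sum. Summing by parts, with $n$ so large that $a_1=a_{n-1}=0$, we obtain

$$\delta\sum_{i=0}^{n-1}\min\{a_i,a_{i+1}\}\le\sum_{i=1}^{n-1}q_i\frac{a_{i+1}-2a_i+a_{i-1}}{\delta}+L\delta^{1/3}\int_0^l|\psi'|\,dt.$$

Letting $n\to\infty$ gives $\int\psi\,dt\le\int q(\sigma(t))\psi''(t)\,dt$, that is,

$$\int_0^l\big(q(\sigma(t))-t^2/2\big)\psi''(t)\,dt\ge0.$$

As $\psi\ge0$ is arbitrary, the continuous function $q(\sigma(t))-t^2/2$ is convex. Thus $X$ is CAT(0). □

**Proof of Theorem 1.** *Assertion 1.* The product is CAT(0). In it, let $C$ be convex, $y\in N_C(x)$ and $z\in C$. The function

$$\rho(x,\gamma_y(\lambda))^2-\lambda^2\rho(y,z)^2$$

is convex and has right derivative $2D_z(x,y)\ge0$ at zero. Comparing its values at $0$ and $1$ gives (1). If $z$ is a common point of a problem, then $\sum_k\rho(x_k,x_{k+1})^2\le\rho(x_0,z)^2$. Hence

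$$e(x_k)\le\rho(x_k,x_{k+1})+\Delta_{k+1}\to0.$$

Now assume that $X$ is not CAT(0). By Lemma 1, there are $z,y_1,y_2,y_3$ such that the numbers $D_j=D_z(y_{j-1},y_j)$ and $\delta=\max_{i,j}\rho(y_i,y_j)$ satisfy

$$D_1+D_2+D_3>6\delta^2. \tag{10}$$

Here $\delta>0$, since otherwise every $D_j$ is zero.

*Assertion 2.* Choose $d_j<D_j$ with $d_1+d_2+d_3=6\delta^2$. Let $v_1,v_2,v_3\in\mathbb R^2$ be the vertices of an equilateral triangle of side $2\delta$, and put $w_j=v_{j-1}-v_j$. For every $v\in\mathbb R^2$,

$$\sum_j\langle v-v_j,w_j\rangle=\tfrac12\sum_j|w_j|^2=6\delta^2.$$

Since $w_1,w_2$ are linearly independent, there is $v_*$ with $\langle v_*-v_j,w_j\rangle=d_j$ for all three $j$.

Let $B$ be a closed disc containing $v_*$, the points $v_j$, and the points $v_j'=v_{j-1}-w_{j+1}/2$. Define $p_j=(y_j,v_j)$ and

$$C_j=\{(\gamma_{y_j}(\lambda),v):\ \lambda\in[0,1],\ v\in B,\ \langle v-v_j,w_j\rangle\le\lambda d_j\}.$$

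The continuous map $(\lambda,v)\mapsto(\gamma_{y_j}(\lambda),v)$ takes line segments to geodesics, so $C_j$ is compact and convex. It contains both $p_j$ and $(z,v_*)$.

Let $p=(\gamma_{y_j}(\lambda),v)\in C_j$, with $(\lambda,v)$ as in the definition. Then

$$\tfrac12|v_{j-1}-v|^2=\tfrac12|w_j|^2-\langle v-v_j,w_j\rangle+\tfrac12|v-v_j|^2\ge\tfrac12|w_j|^2-\lambda d_j+\tfrac12|v-v_j|^2.$$

Adding (4), we find

$$\tfrac12\rho(p_{j-1},p)^2\ge\tfrac12\rho(p_{j-1},p_j)^2+\lambda(D_j-d_j)+\tfrac12|v-v_j|^2.$$

Therefore $N_{C_j}(p_{j-1})=\{p_j\}$ and $\rho(p_{j-1},C_j)\ge|w_j|=2\delta$.

It remains to examine the other two sets. We have $p_{j-1}\in C_{j-1}$. Also,

$$\langle v_j'-v_{j+1},w_{j+1}\rangle=\langle v_{j-1}-v_{j+1},v_j-v_{j+1}\rangle-2\delta^2=0,$$

so $(y_{j+1},v_j')\in C_{j+1}$. Thus $\rho(p_{j-1},C_{j+1})\le\sqrt2\,\delta<2\delta$. This proves Assertion 2. Along the periodic orbit, $e(x_k)\ge2\delta$.

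*Assertion 3.* By (10), there are real numbers $b_1,b_2,b_3$ with $b_j-b_{j-1}<D_j$ for all $j$. For $H>0$, put $p_j=(y_j,b_j/H)$ and $o=(z,-H)$. Let $C_j$ be the geodesic segment from $p_j$ to $o$.

Along this segment, $\frac12\rho(p_{j-1},\cdot)^2$ is convex, and its right derivative at $p_j$ equals

$$D_j-(b_j-b_{j-1})(1+b_j/H^2). \tag{11}$$

For large $H$, all three numbers (11) are positive. Then $N_{C_j}(p_{j-1})=\{p_j\}$. The points $p_j$ are not all equal, because $\delta>0$. □

The last construction also identifies the scope of the assumptions of [1].

**Proposition 1.** *A Busemann space $X$ is CAT(0) if and only if the nearest-point maps onto geodesic segments of $X\times\mathbb R$ satisfy (2). Hence, for these maps, each of (A1), (A2), (A3) and nonexpansiveness is equivalent to the CAT(0) property of $X$.*

**Proof.** In a CAT(0) space, nearest-point maps onto segments satisfy (1) and are nonexpansive [8]. Each of the listed conditions implies (2).

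Suppose that (2) holds and $X$ is not CAT(0). Use the construction of Assertion 3, with $H$ so large that also $b_j/H>-H$ for all $j$. Lower the real coordinate of $p_{j-1}$ slightly, obtaining a point $p'$. The derivative of $\frac12\rho(p',\cdot)^2$ at $p_j$ along $C_j$ is still positive, so $N_{C_j}(p')=\{p_j\}$. By (2),

$$\rho(o,p_j)\le\rho(o,p')<\rho(o,p_{j-1}).$$

This cannot hold for all three $j$. □

**Remark 1.** The Euclidean factor can be replaced by copies of $X$. If $X$ contains a segment of length $l>0$, then the diagonal of its $k$th power is a segment of length $\sqrt k\,l$ in $X^k$. For large $k$, therefore, $X^{2k+1}$ contains a convex isometric copy of $X\times B$. Thus a Busemann space is CAT(0) if and only if all its finite powers have (FP).

## 3. The Second Main Result

Let $X$ be a Banach space with its norm metric. For a problem in $X$, let $K$ be the convex cone generated by all *displacements* $y-x$, where $x\in X$, $\alpha\in\mathcal A$ and $y\in N_{C_\alpha}(x)$.

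Consider the maps $T$ satisfying $T(x)\in x+K$ for all $x$. They include the nearest-point maps. They are closed under composition, convex combination, and the relaxation $T\mapsto I+\lambda(T-I)$ with $\lambda\ge0$.

Consequently, the cyclic, random, Cimmino, string-averaging and Douglas–Rachford methods all stay in $x_0+K$, for any order and any weights. The same is true with nonnegative inertial terms and with Halpern anchoring at $x_0$. It is also true for Dykstra's method, whose iterate is $x_0$ plus the latest displacement for each set.

**Theorem 2.** *Let $X$ be a Banach space of dimension at least three whose norm is not induced by an inner product. Then there are norm-one functionals $f_1,f_2,f_3$, a nonzero convex combination $F$ of them, and $c>0$ with the following properties.*

1. *The half-spaces $C_j=\{x:f_j(x)\le0\}$ are proximinal and have a common interior point.*
2. *For all $x_0\in X$ and all $x\in x_0+K$,*
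$$e(x)\ge F(x_0)+c\|x-x_0\|.$$
3. *If $F(x_0)>0$, then for every orbit starting at $x_0$ there is $k_0$ such that*
$$e(x_k)\ge(1+c/2)^{k-k_0}F(x_0),\quad k\ge k_0.$$

We use three classical results.

- *Kakutani's theorem* [17]: a three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one.
- *The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma* [18]: if closed sets $S_1,S_2,S_3$ are such that each face of a triangle, including the triangle itself, is covered by the sets indexed by its vertices, then they have a common point.
- *The Bishop–Phelps theorem* [19]: the norm-attaining functionals are dense in the dual of a Banach space.

The next lemma is a form of the characterization of inner product spaces due to Klee [20] and Garkavi [21]. We include a proof.

**Lemma 2.** *Let $Y$ be a normed space of dimension at least three that is not an inner product space. Then there are $g_1,g_2,g_3,g\in Y$ such that*

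$$g_1+g_2+g_3=0,\qquad\|g_j+g\|<\|g_j\|\quad(j=1,2,3).$$

**Proof.** By the parallelogram law, $Y$ has a non-Euclidean three-dimensional subspace $Z$. By Kakutani's theorem, some plane $\Pi\subset Z$ is not the range of a norm-one projection of $Z$. Fix $w\in Z\setminus\Pi$. For $a\in\Pi$, set

$$B_a=\{p\in\Pi:\|p-a\|\le\|w-a\|\}.$$

If a point $p$ belonged to every $B_a$, the linear map fixing $\Pi$ and sending $w$ to $p$ would have norm one. So these compact convex sets have empty intersection. By Helly's theorem in the plane, three of them, $B_{a_1},B_{a_2},B_{a_3}$, have empty intersection.

We have $a_j\in B_{a_j}$. By the triangle inequality, $[a_i,a_j]\subset B_{a_i}\cup B_{a_j}$. The KKM lemma, applied in barycentric coordinates, therefore gives a convex combination $p=\sum_j\lambda_ja_j$ outside all three sets. All $\lambda_j$ are positive, because the edges are covered.

Put $g_j=\lambda_j(p-a_j)$ and $g=\kappa(w-p)$, where $\kappa=\min_j\lambda_j$. Then $\sum_jg_j=0$. Since $\|w-a_j\|<\|p-a_j\|$,

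$$\|g_j+g\|=\|(\lambda_j-\kappa)(p-a_j)+\kappa(w-a_j)\|<\lambda_j\|p-a_j\|=\|g_j\|.\qquad□$$

**Proof of Theorem 2.** The dual $X^*$ is not an inner product space, so Lemma 2 applies to it. For a small $\varepsilon\in(0,1)$, put

$$h_j=g_j+\varepsilon g,\qquad h=h_1+h_2+h_3=3\varepsilon g,\qquad t=\frac{1-\varepsilon}{3\varepsilon}.$$

Then $h_j+th=g_j+g$. Hence, if $\varepsilon$ is small enough,

$$\|h_j+th\|<\|h_j\|,\quad j=1,2,3. \tag{12}$$

With $t$ fixed and $h=h_1+h_2+h_3$, condition (12) is open in $(h_1,h_2,h_3)$. Linear independence is an open and dense condition. By the Bishop–Phelps theorem, we may thus assume that the $h_j$ are linearly independent, attain their norms and satisfy (12). Define

$$f_j=\frac{h_j}{\|h_j\|},\qquad s=\sum_j\|h_j\|,\qquad F=\frac hs,\qquad c=\frac1{ts}\min_j\big(\|h_j\|-\|h_j+th\|\big).$$

Then $F$ is a nonzero convex combination of the $f_j$, and $c>0$.

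If $f_j(x)>0$, then $\rho(x,C_j)=f_j(x)$ and

$$N_{C_j}(x)=\{x-f_j(x)u:\ \|u\|=f_j(u)=1\}\ne\emptyset. \tag{13}$$

By linear independence, there is a point at which all $f_j$ equal $-1$. This proves Assertion 1.

For every $u$ as in (13),

$$\|h_j\|+th(u)=(h_j+th)(u)\le\|h_j+th\|,$$

whence $F(u)\le-c$. Thus $F(v)\ge c\|v\|$ for every displacement $v$. By the triangle inequality, this holds for every $v\in K$. Moreover, $e(x)\ge\max_jf_j(x)\ge F(x)$ for all $x$. Assertion 2 follows.

Along an orbit, $F(x_k)$ is nondecreasing. Let $F(x_0)>0$, and choose $k_0$ with $\Delta_{k+1}\le F(x_0)/2$ for $k\ge k_0$. For these $k$,

$$\|x_{k+1}-x_k\|\ge e(x_k)-\Delta_{k+1}\ge F(x_k)/2.$$

Therefore $F(x_{k+1})\ge(1+c/2)F(x_k)$, which gives Assertion 3. □

Since (12) is an open condition, the failure persists under all small perturbations of the three functionals that keep them norm-attaining.

**Example 1.** Let $X=\ell_p^3$, with $1<p<\infty$ and $p\ne2$. Choose $a$ strictly between $1/2$ and $2^{1-p}$, and let

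$$C_j=\{\xi\in\mathbb R^3:\ \xi_j\le a(\xi_{j-1}+\xi_{j+1})\}.$$

One of the points $\pm(1,1,1)$ is interior to all three sets. The sum of the three defining functionals is $h(\xi)=(1-2a)(\xi_1+\xi_2+\xi_3)$.

Put $b=a^{1/(p-1)}$. The vectors $u$ in (13) are positive multiples of the cyclic permutations of $(1,-b,-b)$. On these permutations $h$ equals $(1-2a)(1-2b)<0$. The conclusions of Theorem 2 therefore hold for this system, however close $p$ is to 2.

## 4. The Third Main Result

It remains to consider normed planes. Recall that a norm is *smooth* if each unit vector has exactly one norming functional.

**Theorem 3.** *Let $X$ be a two-dimensional normed space.*

1. *Assume that the norm is smooth. For all $M,\varepsilon>0$ there is $Q$ with the following property. If a problem has a common point of norm at most $M$, then each orbit with $\|x_0\|\le M$ satisfies*
$$\operatorname{Card}\{k:\|x_{k+1}-x_k\|\ge\varepsilon\}\le Q.$$
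*Moreover, for every problem and every orbit, $e(x_k)\to0$ and $x_k$ converges to a common point of the sets.*
2. *Assume that the norm is not smooth. Then there are two closed half-planes with a common interior point, and a point $x_0$, such that $\inf\{e(x):x\in x_0+K\}>0$.*

The proof of Assertion 1 uses the antinorm. The fact that nearest-point maps in the plane behave well with respect to it goes back to Karlovitz [22]; see also [23]. We verify the form that we need.

**Proof.** *Assertion 1.* Let $[\cdot,\cdot]$ be a determinant form on $X$, and set

$$|b|_a=\max\{[v,b]:\|v\|\le1\}.$$

The map $b\mapsto[\cdot,b]$ is an isometry of $(X,|\cdot|_a)$ onto $X^*$. As $X$ is smooth, $|\cdot|_a$ is strictly convex.

Let $C$ be closed and convex, $x\notin C$, $y\in N_C(x)$ and $z\in C$. Put $u=(x-y)/\|x-y\|$ and $b=y-z$. Separate $C$ from the open ball with center $x$ and radius $\|x-y\|$. This gives a functional $f=[\cdot,w]$ with

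$$|w|_a=1,\qquad[u,w]=1,\qquad[b,w]\ge0.$$

We claim that there is a unit vector $v$ with $[v,b]=|b|_a$ and $[v,u]\ge0$.

If $[b,w]=0$, then $b$ is a multiple of $w$, and one of $v=\pm u$ works. If $[b,w]>0$, take any unit vector $v$ with $[v,b]=|b|_a$. The Plücker identity gives

$$[v,u][b,w]=[v,b][u,w]-[v,w][u,b]\ge|b|_a-|b|_a=0,$$

because $|[v,w]|\le1$ and $|[u,b]|\le|b|_a$. The claim is proved.

It follows that $|b+tu|_a\ge[v,b+tu]\ge|b|_a$ for all $t\ge0$. In particular, with $b'=x-z$,

$$|b|_a\le\big|(b+b')/2\big|_a. \tag{14}$$

By strict convexity, (14) implies $|b|_a\le|b'|_a$, with equality only when $b=b'$.

Let $M'$ be the maximum of $|\cdot|_a$ on the ball of radius $2M$ about the origin. The pairs $(b,b')$ that satisfy (14), $|b'|_a\le M'$ and $\|b-b'\|\ge\varepsilon$ form a compact set. On this set, $|b'|_a-|b|_a\ge\eta$ for some $\eta>0$ depending only on $X$, $M$ and $\varepsilon$.

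Hence $|x_k-z|_a$ is nonincreasing for every common point $z$. If $\|z\|,\|x_0\|\le M$, it starts at no more than $M'$ and drops by at least $\eta$ at each step of length at least $\varepsilon$. We may take $Q=M'/\eta$.

Consequently, $e(x_k)\le\|x_{k+1}-x_k\|+\Delta_{k+1}\to0$. The orbit is bounded and $e$ is continuous, so the orbit has a cluster point $z_*$ lying in all the sets. Since $|x_k-z_*|_a$ is nonincreasing, $x_k\to z_*$.

*Assertion 2.* Some unit vector $u$ has two distinct norming functionals $g_0,g_1$. They are linearly independent. Let $f_1,f_2$ be distinct interior points of the segment $[g_0,g_1]$.

If $\|v\|=f_i(v)=1$, then $g_0(v)=g_1(v)=1$, so $v=u$. By (13), every displacement for the half-planes $\{f_1\le0\}$ and $\{-f_2\le0\}$ is a multiple of $u$. These half-planes have a common interior point, since $f_1,f_2$ are linearly independent.

The nonzero functional $F=(f_1-f_2)/2$ vanishes at $u$. Choose $x_0$ with $F(x_0)>0$. Then $e(x)\ge F(x)=F(x_0)$ for all $x\in x_0+K$. □

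Hilbert spaces are CAT(0), and normed spaces of dimension at most one are Hilbert spaces. Theorems 1–3 therefore combine into the following classification.

**Proposition 2.** *A real Banach space has (FP) if and only if it is a Hilbert space or a two-dimensional space with a smooth norm. In every other Banach space, (FP) fails for at most three half-spaces with a common interior point.*

**Example 2.** Let $X=\ell_p^2$, with $1<p<\infty$ and $p\neq2$. Fix $t\in(0,1)$ and put $u=(1,t)$ and $b=(-t^{p-1},1)$. The norming functional of $u$ vanishes at $b$. So $b$ is the point of the line $\mathbb Rb$ nearest to $b+su$, for every real $s$.

The derivative of $\|b+su\|$ at $s=0$ is a positive multiple of $t-t^{(p-1)^2}\ne0$. Hence $\|b+su\|<\|b\|$ for some $s$, and (2) fails with $z=0$. Nevertheless, $X$ has (FP) by Theorem 3.

This plane is a Busemann space that is not CAT(0). The auxiliary factor in Theorem 1 therefore cannot simply be omitted.

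**Remark 2.** If $X$ is smooth and reflexive, two half-spaces never suffice in Theorem 2. For such a pair, the quotient of $X$ by $\ker f_1\cap\ker f_2$ is smooth and has dimension at most two. The quotient map preserves the distances to both half-spaces and takes orbits to orbits. Thus $e(x_k)\to0$ whenever the two half-spaces intersect.

## 5. Conclusions

The remotest-set algorithm can be written down in any metric space, but with nearest-point maps its success is a strong geometric condition. A Busemann space $X$ is CAT(0) exactly when the algorithm always succeeds in $X\times\mathbb R^2$. Among Banach spaces, it always succeeds exactly in Hilbert spaces and smooth planes. In each case three sets decide the matter, so within these classes infinite families impose no further restriction on the space.

We have not determined whether $\mathbb R^2$ can be replaced by $\mathbb R$ in Assertion 2 of Theorem 1. One factor $\mathbb R$ suffices for the cyclic order, by Assertion 3. It also suffices to destroy (FP) when $X$ is a non-Hilbert Banach space, by Theorem 2.
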